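# The critical growth for uniqueness in a degenerate Hamilton–Jacobi–Bellman equation with singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the singular Hamilton–Jacobi–Bellman (HJB) equation of expected-utility portfolio liquidation, for utility functions whose absolute risk aversion lies between two positive constants. If the trading cost has growth of degree at most $p$, we prove a comparison principle for the logarithmically transformed equation. Subsolutions may grow like $|r|^{\gamma}$ in the revenues variable, where $\gamma=(2p-1)/(p-1)$, and supersolutions need a linear lower bound. For one asset without drift and costs $\lambda|\xi|^p$ with $1<p\le2$, this exponent is optimal: for every $\varepsilon>0$ there is a continuous solution of growth $|r|^{\gamma+\varepsilon}$ that agrees with the transformed value function up to a prescribed time and then leaves it. In this case Widder's uniqueness theorem has no analogue, and monotone, consistent, locally stable schemes can converge to a wrong limit.

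## 1. Introduction

In this paper, we ask how fast a solution of the HJB equation of optimal liquidation may grow before it ceases to be the value function $V$. The question comes from the numerical work of Lazgham (2016). There the equation is rewritten for $W=\log(B-V)$, the initial singularity is subtracted, and the theorem of Barles and Souganidis (1991) is localized, so that the approximations need only be bounded on bounded sets. Local bounds say nothing about the growth of the limit. To identify it, one therefore needs uniqueness without a growth condition.

The available comparison principle (Lazgham, 2015, Theorem 2.21) concerns continuous functions between two exponential value functions, so it allows only linear growth of $W$ in the revenues $r$. The general results of Da Lio and Ley (2006, 2008) and Koike and Ley (2011) on polynomially growing solutions do not apply, since $V$ grows exponentially and the Hamiltonian for $W$ is singular and neither convex nor concave.

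There is nevertheless reason to expect unconditional uniqueness, because $e^W$ is positive. Solutions of the heat equation are unique under the bound $e^{Cr^2}$, but not under $e^{|r|^{2+\varepsilon}}$ (Tychonoff, 1935; Täcklind, 1936). Its *positive* solutions, however, are unique without any bound (Widder, 1944). Graewe, Horst and Qiu (2015) prove uniqueness among nonnegative solutions for another singular liquidation equation. On the other hand, unbounded solutions of first-order equations need not be unique (Crandall and Lions, 1987).

We show that the answer is governed by the exponent
$$\gamma=\frac{2p-1}{p-1},$$
which equals $3$ for linear price impact and $4$ for square-root impact. An investor who is willing to spend an amount $y$ can liquidate in a time of order $y^{-1/(p-1)}$. A Brownian loss of size $y$ within that time has probability about $\exp(-cy^\gamma)$.

Theorem 3.2 proves comparison for semicontinuous subsolutions of growth $|r|^\gamma$ and supersolutions with a linear lower bound. It holds under the assumptions of Section 2, in any dimension, with drift and a possibly degenerate covariance matrix.

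Our main result, Theorem 4.1, shows that uniqueness fails at growth $|r|^{\gamma+\varepsilon}$, in spite of positivity. It is proved for one asset without drift, costs $\lambda|\xi|^p$ with $1<p\le2$, and every utility function of Section 2, including exponential ones. We do not know whether $\gamma$ is optimal for $p>2$. Section 5 draws the consequences for monotone schemes.

## 2. Modeling framework

Let $Z$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. Let $\sigma$ be a volatility matrix with $d$ rows, $\Sigma=\sigma\sigma^\top$, and $b\in\mathbb R^d$. The cost function $f:\mathbb R^d\to[0,\infty[$ is strictly convex and superlinear, with $f(0)=0$, and for some $p>1$
$$f(\xi)\le C(1+|\xi|^p).\tag{2.1}$$
The utility function $u\in C^2(\mathbb R)$ satisfies $u'>0$ and
$$0<A_1\le -u''/u'\le A_2 .\tag{2.2}$$
We work with the loss $Y$, which is the negative of the revenues:
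$$dX=\xi\,dt,\qquad dY=(f(\xi)-b\cdot X)\,dt-X^\top\sigma\,dZ .$$
A strategy $\xi$ is *admissible* if it is progressively measurable, $\mathbb E\int_0^Tf(\xi)\,dt<\infty$ and $X_T=0$. The value function is $V(T,x,r)=\sup\mathbb E[u(-Y_T)]$, where $(X_0,Y_0)=(x,-r)$. Lemma 3.3 below shows that the smaller class of strategies in Lazgham (2016) gives the same value.

Fix $T_0>0$ and $B\ge\sup u$, and set
$$g(y)=B-u(-y),\qquad U^\circ(T,x,y)=B-V(T,x,-y)=\inf\mathbb E[g(Y_T)] .$$
Changing $B$ adds a constant to $g$ and $U^\circ$, so in the proofs we take $B=\sup u$. Then $g$ is convex, and integrating (2.2) gives
$$A_1\le(\log g)'\le A_2.\tag{2.3}$$
Since $f$ is superlinear, we also have for $T\le T_0$
$$\Big|\int_0^Tb\cdot X\,dt\Big|\le\frac12\int_0^Tf(\xi)\,dt+CT(1+|x|).\tag{2.4}$$

We use the following classical facts (Fleming and Soner, 2006, Chapters IV and V). Suppose that the controls are restricted to a ball and there is no terminal constraint. Let the running cost be bounded and Lipschitz, and let the terminal cost be continuous with at most exponential growth in $y$, locally uniformly in $x$. Then the value function is continuous, satisfies the dynamic programming principle for stopping times that may depend on the control, and solves its Bellman equation in the viscosity sense. The exponential growth is handled by truncation, because $X$ is bounded and $Y$ has uniformly Gaussian tails.

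## 3. Auxiliary HJB equation and comparison result

The auxiliary equation of Lazgham (2016), posed on $]0,T_0[\times\mathbb R^d\times\mathbb R$, is
$$W_T-b\cdot x\,W_r-\frac{x^\top\Sigma x}2\big(W_{rr}+W_r^2\big)+\sup_{\xi}\big(\xi\cdot\nabla_xW+f(-\xi)W_r\big)=0.\tag{3.1}$$
For $U(T,x,y)=\exp W(T,x,-y)$ it reads
$$U_T=\inf_\xi\mathcal L^\xi U,\qquad \mathcal L^\xi U=\frac{x^\top\Sigma x}2U_{yy}+(f(\xi)-b\cdot x)U_y+\xi\cdot\nabla_xU.\tag{3.2}$$

**Definition 3.1.** An upper semicontinuous $U$ is a *subsolution* of (3.2) if $\varphi_T\le\inf_\xi\mathcal L^\xi\varphi$ at every local maximum of $U-\varphi$, for smooth $\varphi$. A lower semicontinuous $U$ is a *supersolution* if the reverse inequality holds at every local minimum of $U-\varphi$ at which $\varphi_y>0$. A *solution* is both. We use the same terms for $W$ and (3.1).

This is the usual definition by semicontinuous envelopes of the Hamiltonian. The solutions constructed below have slopes in $y$ that are locally bounded below by positive constants, so for them the proviso $\varphi_y>0$ is automatic.

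We say that $W$ satisfies $(G_\kappa)$ if, for every compact $K\subset\,]0,T_0[\times\mathbb R^d$,
$$W(T,x,r)\le C_K(1+|r|)^\kappa\qquad\text{for }(T,x)\in K,\ r\le0 .$$

**Theorem 3.2.** *Let $W^\circ=\log(B-V)$.*

*(a) If a subsolution $W$ satisfies $(G_\gamma)$ and $\limsup_{T\downarrow0}W(T,0,r)\le\log(B-u(r))$ for every $r$, then $W\le W^\circ$.*

*(b) Let $W$ be a supersolution with $W\ge c|r|-C(1+|x|)$ for $r\le0$ and some $c,C>0$. Suppose that*
$$\liminf_{(T,x',r')\to(0,x,r)}W(T,x',r')\ \ge\ \begin{cases}\log(B-u(r)),&x=0,\\ \infty,&x\ne0.\end{cases}$$
*Then $W\ge W^\circ$.*

*(c) $W^\circ$ is a continuous solution satisfying the hypotheses of (a) and (b). It is therefore the only one.*

We first reduce the class of strategies. An admissible strategy is *simple* if it is bounded and constant on the intervals of a deterministic partition, and $X=0$ on the last interval.

**Lemma 3.3.** *The infimum defining $U^\circ$ may be taken over simple strategies.*

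*Proof.* Write $Y^\xi$ for the terminal loss and $J(\xi)=\mathbb E[g(Y^\xi)]$, and let $J(\xi)<\infty$. Let $\mathcal N$ be the convex set of admissible strategies for which $\int f\,dt$ is bounded. For $\zeta\in\mathcal N$, $Y^\zeta$ has all exponential moments.

*Step 1: there are $\xi^n\in\mathcal N$, almost surely equal to $\xi$ for large $n$, with $\sup_n\mathbb E[e^{A_1Y^{\xi^n}}]<\infty$.* We use the change of measure of Schied, Schöneborn and Tehranchi (2010). Set $N=-\int X^\top\sigma\,dZ$ and
$$\Phi(\xi)=y+\int_0^T\Big(f(\xi)-b\cdot X+\frac{A_1}2X^\top\Sigma X\Big)dt .$$
Then $e^{A_1Y^\xi}=\mathcal E_Te^{A_1\Phi(\xi)}$, where $\mathcal E$ is the stochastic exponential of $A_1N$. Since $\mathbb E\sup|X|<\infty$, $N$ is a martingale, and $N_T\le Y^\xi+C$ by (2.4). Thus $e^{A_1N/2}$ is a uniformly integrable submartingale. By Kazamaki's criterion (Revuz and Yor, 1999, Chapter VIII), $\mathcal E$ is a martingale.

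Let $\tau_n$ be the first time $t<T$ at which
$$\int_0^tf(\xi)\,ds+(T-t)f\big(-X_t/(T-t)\big)\ge n,$$
and $\tau_n=T$ if there is none. By Jensen's inequality, $\tau_n=T$ once $n>\int_0^Tf(\xi)\,dt$. Let $\xi^n$ follow $\xi$ until $\tau_n$, and then the measurably selected deterministic liquidation path that minimizes $\Phi$. Comparison with the straight line and (2.4) give $\xi^n\in\mathcal N$. Moreover, $\Phi(\xi^n)\le\Phi(\xi)$ and $\Phi(\xi^n)$ is $\mathcal F_{\tau_n}$-measurable. Hence
$$\mathbb E[e^{A_1Y^{\xi^n}}]=\mathbb E[\mathcal E_{\tau_n}e^{A_1\Phi(\xi^n)}]=\mathbb E[\mathcal E_Te^{A_1\Phi(\xi^n)}]\le\mathbb E[e^{A_1Y^\xi}]<\infty.$$

*Step 2: $\inf_{\mathcal N}J\le J(\xi)$.* Put $F(s)=\inf_{\zeta\in\mathcal N}\mathbb E[g((1-s)Y^\zeta+sY^\xi)]$. By convexity, $\limsup_{\varepsilon\downarrow0}F(1-\varepsilon)\le J(\xi)$. For $0<\vartheta\le s\le1-\varepsilon$ and $\zeta\in\mathcal N$, convexity of the loss in the strategy gives
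$$F(s-\vartheta)\le\mathbb E\big[g\big((1-s)Y^\zeta+\vartheta Y^{\xi^n}+(s-\vartheta)Y^\xi\big)\big].$$
The integrand is at most
$$g\big((1-\varepsilon)Y^\xi_+\big)\,e^{A_2Y^\zeta_+}\,e^{A_2\vartheta Y_+^{\xi^n}}.$$
By (2.3), the first factor lies in $L^{1+\varepsilon A_1/A_2}$. By Step 1 and Hölder's inequality, the integrands are uniformly integrable if $\vartheta$ is small in terms of $\varepsilon$. Letting $n\to\infty$ yields $F(s-\vartheta)\le F(s)$. Finitely many such steps give $F(0)\le F(1-\varepsilon)$, which proves the claim.

*Step 3: simple strategies.* Let $\xi\in\mathcal N$, $\delta>0$ and $h=(T-\delta)/j<\delta/2$. Wait until time $h$. Then follow, with delay $h$, the piecewise linear interpolation of $X|_{[0,T-\delta]}$ of mesh $h$. Finally go linearly to $0$, arriving at time $T-h$. This strategy is simple. By Jensen's inequality, its cost exceeds that of $\xi$ by at most a constant that vanishes as $h\to0$. Its positions are bounded and tend uniformly to $X$ as $h\to0$ and then $\delta\to0$. All exponential moments of the losses stay bounded, so the upper limit of $J$ is at most $J(\xi)$. ∎

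*Proof of Theorem 3.2.* We work with (3.2). After the normalization of $B$, $U$ is bounded from below.

(a) Replacing $U$ by its positive part, we may assume $U\ge0$. The subsolution inequality forces $\varphi_y\ge0$, so $U$ is nondecreasing in $y$. For a constant $\xi$ and $x(t)=x+t\xi$, the function $v(t,y)=U(T-t,x(t),y)$ satisfies
$$-v_t-\tfrac12x(t)^\top\Sigma x(t)\,v_{yy}-(f(\xi)-b\cdot x(t))v_y\le0\tag{3.3}$$
in the viscosity sense. To see this, add to the test function the penalty $|x'-x(t)|^2/\delta$, which is annihilated by $\partial_t+\xi\cdot\nabla_{x'}$. Thus $v$ obeys the maximum principle with respect to classical supersolutions. The choice $x=\xi=0$ gives $U(T,0,y)\le g(y)$.

We next improve the growth bound by an iteration over short time steps, in the spirit of Täcklind. Fix a compact time interval and a ball $|x|\le R$, and let $C_K$ correspond to a slightly larger interval. Let $\ell>0$ be small and $y$ large. Move from $x$ towards the origin, to the point $x'$ with $|x'|=(|x|-\ell)_+$, in time
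$$\tau=\ell\,(\ell/(cy))^{1/(p-1)}.$$
By (2.1), $\tau(f(\xi)+|b|R)\le y/2$ if $c$ is a small constant. Take $C_1\ge1$ bounding $x^\top\Sigma x/2$ on the ball, and $Q=y/(4C_1\tau)$. On $[0,\tau]\times]-\infty,2y]$, the bounded function $v(t,y')$ lies below the classical supersolution
$$U(T-\tau,x',2y)+\exp\Big(C_K(1+2y)^\gamma+Q(y'-2y)+(\tau-t)\Big(\frac{Qy}{2\tau}+C_1Q^2\Big)\Big).$$
At $(0,y)$ the exponent equals $C_K(1+2y)^\gamma-y^2/(16C_1\tau)$. Since $y^2/\tau$ is a constant multiple of $\ell^{-p/(p-1)}y^\gamma$, the exponent is negative for small $\ell$. Hence
$$U(T,x,y)\le U(T-\tau,x',2y)+1.$$
After $j=\lceil R/\ell\rceil$ steps, whose total duration vanishes as $y\to\infty$, we get $U(T,x,y)\le g(2^jy)+j$.

Thus $U$ grows at most exponentially in $y$, locally uniformly in $(T,x)$. The maximum principle for (3.3) on the whole line now gives, for constant $\xi$ and $h<T$,
$$U(T,x,y)\le\mathbb E[U(T-h,X_h,Y_h)].\tag{3.4}$$
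Iterating along a simple strategy yields $U\le\mathbb E[g(Y_T)]$, and Lemma 3.3 proves (a).

(b) Let $g_k$ be the largest convex minorant of $g$ with slope at most $k$. Set
$$w_k(T,x,y)=\inf\mathbb E[g_k(Y_T+k|X_T|)],$$
the infimum being over bounded controls without terminal constraint. As a decreasing limit of value functions with controls in growing balls, $w_k$ is a subsolution. The control $\xi=0$ shows that $w_k\le g_k(y+k|x|)+C_k\sqrt T|x|$.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. For large $K$, the lower bound on $W$ gives $U\ge w_k$ outside $\Omega=\{y<K\langle x\rangle\}$. On $\Omega$ consider
$$\chi=e^{\mu T}\big((K+1)\langle x\rangle-y\big)^2 .$$
Superlinearity of $f$ gives $\mathcal L^\xi\chi\le C\chi$ there, for all $\xi$. For $\mu\ge C$, the function $w=w_k-\varepsilon\chi-\varepsilon/(T_0-T)$ is therefore a strict subsolution in $\Omega$. Its test functions satisfy $\varphi_y\ge2\varepsilon$, and it tends to $-\infty$ at infinity in $\Omega$. By the initial condition, a positive supremum of $w-U$ would be attained at an interior point.

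Double all variables with a quadratic penalty and apply the theorem on sums (Crandall, Ishii and Lions, 1992, Theorem 3.2). The two jets have the same first-order part $(P_T,P_x,P_y)$, with $P_y\ge2\varepsilon$. Hence the terms $\inf_\xi(f(\xi)P_y+\xi\cdot P_x)$ are finite and cancel. As $\sigma^\top x$ and $b\cdot x$ are Lipschitz, the remaining terms are bounded above by a multiple of the penalty, which tends to zero. This contradicts strictness, so $U\ge w_k$.

It remains to show that $\omega:=\sup_kw_k(T,x,y)\ge U^\circ(T,x,y)$. Take $1/k$-optimal controls $\xi^k$. By (2.4), $\mathbb E\int f(\xi^k)\,dt+k\,\mathbb E|X^k_T|$ is bounded, so $(\xi^k)$ is uniformly integrable. By Mazur's lemma, convex combinations of its tails converge in $L^1$ and almost everywhere to an admissible $\xi$. The stochastic integrals converge in probability. Convexity and Fatou's lemma give $\mathbb E[g_j(Y^\xi_T)]\le\omega$ for every $j$, and we let $j\to\infty$.

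(c) Let $U_j$ be the value function with $|\xi|\le j$ and terminal cost $g(y+j|x|)$. Its upper and lower half-relaxed limits $\overline U$ and $\underline U$ are a subsolution and a supersolution. Liquidation at constant speed gives $\overline U\le C_Kg(y)$. It also gives $\overline U(T,0,y)\le g(y)$. Jensen's inequality and (2.4) give
$$\underline U(T,x,y)\ge g\big(y+\tfrac T2f(-x/T)-CT(1+|x|)\big).$$
Thus (a) and (b) apply, and $\overline U\le U^\circ\le\underline U\le\overline U$. ∎

## 4. Construction of spurious solutions

**Theorem 4.1.** *Let $d=1$, $b=0$, $\Sigma>0$ and $f(\xi)=\lambda|\xi|^p$ with $\lambda>0$ and $1<p\le2$. Let $u$ satisfy (2.2), and let $0<T_1<T_0$ and $\varepsilon>0$. Then (3.1) has a continuous solution $\widehat W$ satisfying $(G_{\gamma+\varepsilon})$ such that*
$$\widehat W=W^\circ\ \text{ for }T\le T_1,\qquad\widehat W\ge W^\circ,\qquad\widehat W\not\equiv W^\circ .$$

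The idea is as follows. An investor caught between two oscillating barriers is forced to trade, and loses a prescribed large amount. An investor with a smaller loss does not feel these barriers, but a sudden price move could trap him. For him the middle line between them is itself a barrier, which can be used to build a trap of lower order. Every barrier is thus sustained by barriers at greater losses. We impose actual penalties only at orders $N$ and above, and let $N\to\infty$.

After rescaling $x$ and $r$, we may take $\Sigma=\lambda=1$. We use the time $t=T_1-T\in[t_*,0]$, where $t_*=T_1-T_0$, and write $dY=|\xi|^pdt+X\,dZ$. We call $\int|\xi|^pdt$ the *cost* and $\int X\,dZ$ the *noise*. Put $q=p/(p-1)\ge2$, so that $\gamma=q+1\ge3$.

### 4.1. The probability of a sudden loss

For $x>0$ let $z(x)=\int_0^xa^{2/q}da$. For $p=2$ this is essentially the variable $x^2$ of Schied and Schöneborn (2009). Writing $\xi=vX^{2/p}$, we have
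$$dz(X)=vX^2dt,\qquad dY=|v|^pX^2dt+X\,dZ .$$
For $Q>0$ set $v(Q)=(Q/(2p-2))^{1/p}$ and $\kappa(Q)=p\,v(Q)^{p-1}$. Since $Q/2+v(Q)^p=\kappa(Q)v(Q)$,
$$\exp\big(Q(Y\mp\kappa(Q)z(X))\big)\ \text{ is a local martingale when }v=\pm v(Q).\tag{4.1}$$
Differentiation gives
$$I(\delta,\eta):=\max_{Q>0}Q(\delta-\kappa(Q)\eta)=\frac\eta2\max_{v>0}\,v\Big(\frac\delta\eta-v^{p-1}\Big)_+^2=c_p\,\delta^\gamma\eta^{-q}.\tag{4.2}$$
Both maxima are attained where $v^{p-1}=\delta/((2p-1)\eta)$.

**Lemma 4.2.** *Let $[z(x)-\eta,z(x)+\eta]\subset z([\frac12,2])$ and $I=I(\delta,\eta)$. For every bounded control started at $(t,x,y)$ there is a stopping time $\tau\le t+2\delta^2/I$ such that $|z(X)-z(x)|\le\eta$ on $[t,\tau]$ and*
$$\mathbb P\big(Y_\tau\ge y+\delta-2\delta/\sqrt I\big)\ge\tfrac12e^{-I-3\sqrt I}.$$

*Proof.* The process $\mu=\max\{(\delta/\eta)|v|-|v|^p,\,2I/\delta\}$ is bounded. By (4.2), $\mu^2/2\le(I/\delta)(\mu+|v|^p)$. Stop when $\int(\mu+|v|^p)X^2dt=\delta$. Up to this time,
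$$\int|dz(X)|\le\eta,\qquad\int X^2dt\le\frac{\delta^2}{2I},\qquad\int\mu^2X^2dt\le2I.$$
Let $\widetilde{\mathbb P}$ be the measure under which $\widetilde Z=Z-\int^{\cdot\wedge\tau}\mu X\,dt$ is a Brownian motion. Then
$$Y_\tau=y+\delta+\int X\,d\widetilde Z,\qquad \frac{d\mathbb P}{d\widetilde{\mathbb P}}\ge\exp\Big(-I-\int\mu X\,d\widetilde Z\Big).$$
By Chebyshev's inequality, with $\widetilde{\mathbb P}$-probability at least $1/2$ the two stochastic integrals are bounded by $2\delta/\sqrt I$ and $3\sqrt I$, respectively. ∎

### 4.2. Moving cells and the penalized problems

We fix a large $\beta$ and then a large integer $n_0$. The constants $c,C$, and those implicit in $\asymp$, may depend on $\beta$ and the data, but not on $n_0$ or any other index. The symbol $o(\cdot)$ refers to $n_0\to\infty$, uniformly in the other indices.

**Parameters.** Let $\rho=2^q\beta^\gamma$, with $\beta$ so large that $\rho\le\beta^{\gamma+\varepsilon}$. Set
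$$\eta_n=2^{-n},\qquad\Lambda_n=I(\beta^n,\eta_n)=c_p\rho^n,\qquad v_n=(\beta^n/\eta_n)^{1/(p-1)},$$
$$\delta_n=(1-1/\rho)^{1/\gamma}\beta^n,\qquad\theta_n=\sum_{j=-\infty}^n\delta_j=(1+\alpha)\beta^n .$$
Here $0<\alpha<1$ and $I(\delta_n,\eta_n)=\Lambda_n-\Lambda_{n-1}$. Define $K_n\asymp\Lambda_n$ by $g(K_n)=e^{\Lambda_n}$.

In the sequence $(m\beta^m)$, replace for each large $n$ the term closest in ratio to $K_n$ by $K_n$. For large $\beta$ this gives a sequence $(L_m)$ and strictly increasing indices $M(n)$ with
$$L_m\asymp m\beta^m,\qquad L_m\ge2L_{m-1},\qquad L_{M(n)}=K_n,\qquad3n\le M(n)\le Cn .$$

**Stages.** Stage $m\ge n_0$ is the interval $[t_m,t_{m+1}[$, where $t_{n_0}=t_*$ and $t_m=-1/m$ otherwise. It consists of an *opening*, an *oscillation* and a *rest*, in this order. The last two each have length $1/(3m(m+1))$.

Define $\nu_m$ by $\nu_m^p=3m(m+1)(L_m-L_{m-1})$. Choose $\Delta_m\asymp2^{-3m/4}$ so that the oscillation consists of an even number of *strokes* of duration $\Delta_m/\nu_m$.

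Let $L(t)$ equal $L_{m-1}$ during the opening, grow at rate $\nu_m^p$ during the oscillation, and equal $L_m$ during the rest. For $t$ in stage $m$ put
$$S(t)=L(t)-\alpha\beta^m-4\sqrt{L_m}\ \in[L_{m-1}/2,\,L_m].$$
Our error margins are $e_{m,n}=2^{m-n}\sqrt{L_m}$. From $\nu_m^{p-1}\le Cm\sqrt{L_m}$ and $p\le2$ we get, for $m\le n+1$,
$$\begin{gathered}\nu_m=o(v_n),\qquad\beta^{2n}/\Lambda_n\asymp\eta_n/v_n=o(\beta^{-n}),\qquad\Delta_m\nu_m^{p-1}=o(\sqrt{L_m}),\\ \beta^n\nu_m/v_n+\nu_m^p\eta_n/v_n\le2\eta_n\nu_m^{p-1}=o(e_{m,n}).\end{gathered}\tag{4.3}$$

**Cells and gaps.** A *cell of order* $n\ge n_0$ is a closed dyadic subinterval of $[0,4\eta_{n_0}]$ of length $4\eta_n$. Its midpoint is a *point of order* $n$.

At each time of stage $m$, every cell of order $m$ is placed on the $z$-axis by a translation, specified below. This also places all cells of higher order. We identify $x$ with $z(x)$ when we say that $x$ lies in such a set.

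The closed, possibly degenerate, interval between two consecutive cells of order $m$ is a *gap*. Its order is that of the dyadic point which the two cells share. Each point of order $j\ge m$ also counts as a gap of order $j$. A gap of order $j$ is *closed* in stages $m\le M(j)$ and *open* afterwards. The two intervals from the outermost cells to $z(\frac12)$ and $z(2)$ are the *outer gaps*. They have order $n_0-1$ and are always open.

In the *base position* of stage $m$, the first cell begins at $z(1)$, closed gaps have width $0$, and open inner gaps of order $j$ have width $4^{-j}$. During an opening, the base position is interpolated linearly from that of the preceding stage; in the first stage it is constant. Opening the gaps of order $j$ displaces points by at most $2^{-j}$, so base speeds are at most $1$.

The cells are in base position except during oscillations. There, a midpoint of order $m$ with base position $\zeta$ moves back and forth between
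$$x^-=z^{-1}(\zeta)\qquad\text{and}\qquad x^+=z^{-1}(\zeta+4\eta_m)+\Delta_m,$$
at constant speed in $x$, taking one stroke each way. The cells do not overlap. Indeed, the set $\{(a,a'):a,a'>0,\ z(a')-z(a)\ge4\eta_m\}$ is convex and is preserved by adding $\Delta_m$ to both coordinates.

We write $x^\pm(a)$ for the extreme positions of any point $a$ of a cell. The motion has three properties.

**(P1)** During an oscillation, every point of a cell has $x$-speed between $\nu_m$ and $\nu_m(1+C\eta_m/\Delta_m)$. It stays within $C\Delta_m$ of its base position.

**(P2)** Let $a<a'$ be either the midpoints of two cells of order $m$ separated by a closed gap, or two points of one such cell at $z$-distance at most $2\eta_m$. Then $x^+(a)-x^-(a')\ge\Delta_m$.

**(P3)** At any time, each $x\in[\frac12,2]$ is within $C\eta_n$ of a gap of order at most $n$.

For (P1), the speed of the midpoint exceeds $\nu_m$ by a relative amount $\asymp\eta_m/\Delta_m$, and the other speeds differ from it by a factor $1+O(\eta_m)$. In (P2), equality holds in the first case. In the second, Taylor's formula bounds the difference below by $\Delta_m+2\eta_m(z^{-1})'(\zeta)-C\eta_m\Delta_m$.

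For (P3), the base distance between consecutive gaps of order at most $n$ is at most $2\eta_n+\sum_{j>n}2^{j-n}4^{-j}$. During an oscillation, the positions of the midpoints are a uniformly Lipschitz function of their base positions.

**Penalties.** The *trap* $\mathcal T_n$ is the set of $(t,x,y)$ such that
$$t\le t_{n+1}+\beta^{-n},\qquad|z(x)-\zeta(t)|\le\eta_n,\qquad y\ge S(t)+\theta_n+e_{m,n},$$
where $m$ is the stage of $t$ and $\zeta(t)$ is the position of some point of order $n$. Cells of order $n$ are still rigid at these times. Put
$$\psi_n=e^{\Lambda_n}\big(1-\Lambda_n\operatorname{dist}(\cdot,\mathcal T_n)\big)_+ ,$$
and, for $N\ge n_0$,
$$U_N(t,x,y)=\inf_{|\xi|\le R_N}\mathbb E\Big[\int_t^0\sum_{n=N}^{M(N)}\psi_n(s,X_s,Y_s)\,ds+U^\circ(T_1,X_0,Y_0)\Big].$$
The function $U_N$ is continuous and nondecreasing in $y$. Inequality (3.4) for $U^\circ$ extends to bounded controls by approximation. Together with Jensen's inequality, it gives
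$$U_N(t,x,y)\ge U^\circ(T_1-t,x,y)\ge g(y).\tag{4.4}$$
Standing still gives, for bounded $x$,
$$U_N\le Ce^{\Lambda_{M(N)}}+Cg(y).\tag{4.5}$$
The first term is absent if $x\notin[\frac12,2]$ or the stage exceeds $M(N)+1$.

For fixed $N$, only finitely many orders and stages will therefore require another strategy in Section 4.4. Those strategies have bounded speeds, and we let $R_N\ge N$ be a bound for them.

### 4.3. The lower bound

**Proposition 4.3.** *For $n_0\le n\le M(N)$, we have $\log U_N\ge\Lambda_n-\sqrt{\Lambda_n}$ on $\mathcal T_n$.*

*Proof. Step 1: the case $n\ge N$.* Start in $\mathcal T_n$ with any control. Stop after the time $h=\Lambda_n^{-C}$, or when the cost reaches $K_n+1$. If $C$ is large, Hölder's inequality shows that $X$ moves by less than $1/(8\Lambda_n)$. With probability at least $1/2$, so does the noise. On this event, either $\psi_n\ge e^{\Lambda_n}/2$ for a time $h$, or we stop with $Y\ge K_n$. By (4.4), $U_N\ge he^{\Lambda_n}/4$, which suffices.

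*Step 2: a trap creates a barrier.* Suppose that the assertion holds for $n$. Let $t$ be in stage $m\le n$, let $x$ be at a point of order $n$, and let $\delta_n\le D\le\beta^n$. We claim that
$$y\ge S(t)+\theta_n-D+\tfrac32e_{m,n}\quad\Longrightarrow\quad\log U_N(t,x,y)\ge\Lambda_n-I(D,\eta_n).\tag{4.6}$$
Apply Lemma 4.2 with $\eta=\eta_n(1-C\nu_m/v_n)$ and with $\delta$ given by $I(\delta,\eta)=I(D,\eta_n)-5\sqrt{\Lambda_n}$. By (4.2) and (4.3),
$$\tau-t\le C\eta_n/v_n,\qquad\delta-2\delta/\sqrt{I(\delta,\eta)}\ge D-o(e_{m,n}).$$
During this time the midpoint moves by at most $\eta_n-\eta$, for a suitable constant in $\eta$. The threshold of the trap rises by at most $o(e_{m,n})$; at a change of stage it falls. Hence the event of Lemma 4.2 leads into $\mathcal T_n$, and dynamic programming gives (4.6).

*Step 3: downward induction.* Let $n<N$. Start in $\mathcal T_n$, in stage $m_0\le n+1$, with any control, and write $e=e_{m_0,n}$. In stage $m$, call the points of order $j=\max(m,n+1)$ *walls*. Let $\tau$ be the first time $X$ is on a wall, or the end of stage $M(n)$ if that comes first.

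Before $\tau$, $X$ lies between two consecutive walls belonging to its initial cell of order $n$. This remains true when the walls are refined, because each wall is replaced by one on either side of it. All gaps inside the initial cell are closed, so (P2) applies. By Jensen's inequality, each complete stroke costs at least the increment of $L$.

In an incomplete stroke the shortfall is $o(e_{m,j})$. For $m>n$ it is at most $\Delta_m\nu_m^{p-1}$. For $m\le n$ it is at most $C\eta_n\nu_m^{p-1}$, by (P1) and the inequality $|\xi|^p\ge\nu_m^p+p\nu_m^{p-1}(\pm\xi-\nu_m)$. Only the first and the last stroke can be incomplete.

With probability at least $c2^{-n}$, the noise stays above $-e/8$ until $\tau$. On this event, if $m$ is the last stage visited,
$$Y_\tau-L(\tau)\ge\theta_n-\alpha\beta^{m_0}-4\sqrt{L_{m_0}}+\tfrac45e-o(e_{m,j}).\tag{4.7}$$
It suffices to show that $U_N(\tau,X_\tau,Y_\tau)\ge e^{\Lambda_n}$ on this event. Note that
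$$\theta_n-\alpha\beta^{m_0}\ge\theta_n-\alpha\beta^{n+1}=\beta^{n+1}-\delta_{n+1}\ge\beta^{n+1}/(\gamma\rho).\tag{4.8}$$
If no wall is hit, the last error term in (4.7) is absent. Then $Y_\tau\ge K_n$, and (4.4) applies.

If a wall is hit, use (4.6) at order $j\le M(N)$, with $I(D,\eta_j)=\Lambda_j-\Lambda_n$. This requires
$$Y_\tau-L(\tau)\ge\theta_j-D-\alpha\beta^m-4\sqrt{L_m}+\tfrac32e_{m,j}.\tag{4.9}$$
If $m\le n+1$, then $\theta_j-D=\theta_n$. For $m=m_0$, (4.9) follows from (4.7) because $\frac32e_{m,j}=\frac34e$. For $m>m_0$, it follows because $\sqrt{L_m}=o(\beta^m-\beta^{m_0})$.

If $m\ge n+2$, then $D=\beta^m(1-\rho^{n-m})^{1/\gamma}$. The right side of (4.9) is at most $\beta^{n+2}\rho^{-2}-\frac52\sqrt{L_m}$. Since $\rho>\gamma\beta$, (4.7) and (4.8) again imply (4.9). ∎

### 4.4. The upper bound

**Lemma 4.4.** *Let $x$ lie in a gap of order $j$ at a time in stage $m$.*

*(i) If the gap is open, then $\log U_N\le C(y_++L_m)$.*

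*(ii) If the gap is closed, then $\log U_N\le C(y_++\Lambda_j)$. The same holds if the gap is outer or $m>M(j)+1$, provided that $x$ has distance at least $C\Delta_m$ from its ends.*

*Proof.* We remain in the gap until time $0$. This avoids the supports of all $\psi_n$ with $n>j$, and all penalties if the gap is outer.

In a closed gap, follow the gap until it opens, and then follow its base midpoint. The latter stays in the gap, because $\Delta_{m'}=o(4^{-j})$ for $m'>M(j)$. By (P1), the cost is at most $CK_j$.

In case (i), move to the middle of the gap by the end of stage $m+1$, and then follow the base midpoint. The cost is at most $CL_m$, and $\Lambda_j\le CL_m$ for an open inner gap.

In the last case, keep a fixed relative position in the base gap, at bounded cost. The bounds now follow from (2.3). ∎

**Running out of a cell.** For $m\le n$, call $(t,s)$ *$(m,n)$-admissible* if the time window $[t-\beta^{-n},t+\beta^{-n}]$ meets no stage beyond $m$, and $s\in[0,L_m]$ is a lower bound for $S$ on this window.

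Suppose that $x$ lies in a cell of order $n$ with midpoint $\zeta$. Take $D\in\{\delta_n,\beta^n\}$, let $Q$ be the maximizer for $I(D,\eta_n)$, and let $\kappa=\kappa(Q)$. Then $v(Q)\asymp v_n$, $\kappa\eta_n=pD/(2p-1)$ and $Q\asymp\Lambda_n/\beta^n$. In particular,
$$\Lambda_n^{3/5}=o(Qe_{m,n}).\tag{4.10}$$
We write $\kappa_n$ for $\kappa$ when $D=\delta_n$. Set
$$H=Y-s-\theta_n+e_{m,n+1}-\kappa\big(|z(X)-\zeta|-\eta_n\big),$$
and suppose that $H_t<0$. The *run* moves away from $\zeta$ with $|v|=v(Q)$. It *succeeds* when $X$ reaches the end of the cell, and *fails* if $H$ reaches $0$ first. It has the following properties.

**(R1)** It lasts at most $C\eta_n/v_n$, and $Y\le s+\theta_n+\beta^n$ throughout. At its final time $t'$, the pair $(t',s)$ is $(m,n+1)$-admissible.

**(R2)** It meets no $\psi_j$ with $j\ge n$. For $j>n$ this follows from the bound on $Y$. On the support of $\psi_n$ we would have $H\ge e_{m,n+1}-(1+C\kappa\nu_m)/\Lambda_n>0$.

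**(R3)** It fails with probability at most $\exp(Q(H_t+o(e_{m,n})))$. This follows from (4.1), since the motion of $\zeta$ changes $H$ by at most $C\beta^n\nu_m/v_n$.

**(R4)** At a failure, $Y\le s+\theta_n-e_{m,n+1}+\kappa_{n+1}|z(X)-\zeta'|$, where $\zeta'=\zeta\pm\eta_n$ is the midpoint of the cell of order $n+1$ containing $X$. This holds because $\kappa\le\kappa_{n+1}$.

**Proposition 4.5.** *The following assertions hold for every $n\ge n_0$.*

$(\mathrm C_n)$ *If $x$ lies in a gap of order at most $n$, the stage is at most $n+1$, and $y\le\sqrt{\Lambda_n}$, then $\log U_N\le\Lambda_n+\Lambda_n^{3/5}$.*

$(\mathrm E_n)$ *Let $(t,s)$ be $(m,n+1)$-admissible, and let $x$ lie in a cell of order $n+1$ with midpoint $\zeta$. If*
$$y\le s+\theta_n-e_{m,n+1}+\kappa_{n+1}|z(x)-\zeta|,$$
*then $\log U_N\le\Lambda_n+2\Lambda_n^{3/5}$.*

*Proof.* For $n\ge M(N)$ both assertions follow from (4.5). Suppose that they hold for all indices greater than $n$.

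*Proof of $(\mathrm C_n)$.* An open gap is covered by Lemma 4.4(i). So let the gap be closed, of order $j\le n$. Put
$$\Gamma=\Lambda_n^{11/20},\qquad r_m=C_2\Gamma\eta_m/\beta^m,$$
where $C_2$ is a large constant. Let $m_1$ be the first stage with $r_m\le c\eta_m$, for a small $c$. Then $m_1>n+1$.

Follow the path of Lemma 4.4(ii), except during the oscillations of the stages $m_1\le m\le M(j)$. There, let $a<a'$ be the midpoints of the two adjacent cells of order $m$. We use the path that is linear on each stroke, begins and ends in the gap, and otherwise turns at $x^+(a)+r_m$ and $x^-(a')-r_m$. It keeps distance at least $r_m$ from both midpoints.

All strokes of this path except the first and the last have length $\Delta_m+2r_m$. Those two cost $o(\sqrt{L_m})$. For $m<m_1$ we use (P1) and $\eta_m\le Cr_m$. Thus the cost up to time $t$ exceeds $\min(L(t),K_n)$ by at most
$$C\sum_{m=n_0}^{M(n)}\Big(\frac{L_mr_m}{\Delta_m}+\sqrt{L_m}\Big)\le C\Gamma\sum_{m\ge n_0}m2^{-m/4}+C\sqrt{\Lambda_n}=o(\Gamma).$$
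Stop if the noise reaches $\Gamma/2$, which has probability at most $e^{-c\Gamma^2}$. Until then,
$$Y_t\le\min(L(t),K_n)+\Gamma.\tag{4.11}$$

We claim that, at each point of the path satisfying (4.11), the penalties of order greater than $n$ vanish and $\log U_N\le C\Lambda_n$. In the gap this follows from Lemma 4.4.

Off the gap, we are in a cell of order $m$, during the oscillation of a stage $m\in[m_1,M(j)]$. All penalties of order less than $m$ have expired. With $s=S(t)-\sqrt{L_m}$, the pair $(t,s)$ is $(m,m)$-admissible. For the run with $D=\beta^m$, and $C_2$ large,
$$H_t\le-(\beta^m-\kappa\eta_m)+\Gamma+6\sqrt{L_m}-c\kappa r_m\le-\Lambda_m/Q-2\Gamma .$$
By (R2), no penalty is met. By (R3), (R4), $(\mathrm E_m)$ and (4.10), failure contributes at most
$$\exp\big(-\Lambda_m-Q\Gamma+\Lambda_m+2\Lambda_m^{3/5}\big)\le1 .$$
Success leads back to the closed gap with $Y\le CK_n$, where Lemma 4.4(ii) applies. This proves the claim.

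Dynamic programming now gives
$$U_N\le Ce^{\Lambda_n}+Cg(K_n+\Gamma)+e^{C\Lambda_n-c\Gamma^2}\le\exp\big(\Lambda_n+\Lambda_n^{3/5}\big).$$

*Proof of $(\mathrm E_n)$.* Run out of the cell of order $n+1$ with $D=\delta_{n+1}$. The hypothesis gives
$$QH_t\le-(\Lambda_{n+1}-\Lambda_n)-\tfrac12Qe_{m,n+1}.$$
By (R3), (R4), $(\mathrm E_{n+1})$ and (4.10), failure contributes at most $e^{\Lambda_n}$. By (R2), the penalties contribute at most $Ce^{\Lambda_n}$. Success leads to a gap of order at most $n$, in a stage at most $n+1$, with $Y\le CL_{n+1}\le\sqrt{\Lambda_n}$. There $(\mathrm C_n)$ applies. Adding the three contributions proves $(\mathrm E_n)$. ∎

**Proposition 4.6.** *For $n\ge n_0$, all $t$, all $x\in[\frac12,2]$ and $y\le\beta^n/2$, we have $\log U_N\le C\Lambda_n$.*

*Proof.* Suppose first that the stage is at most $n$. If $x$ lies in a cell of order $n+1$, apply $(\mathrm E_n)$ with $m=n+1$ and $s=0$. Otherwise apply Lemma 4.4. If the stage equals $n$, we may take $s=L_{n-2}/2$ instead. The bound then holds for all $y\le\ell_n:=\sqrt n\,\beta^n$.

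We now show by downward induction that $\log U_N\le C_3\Lambda_n$ whenever the stage is at least $n$ and $y\le\ell_n$. For $n\ge M(N)$ use (4.5). By the preceding paragraph, we may assume that the stage exceeds $n$.

Let $h=\eta_n/v_n$. By (P3), there is a point $x'$ within $C\eta_n$ of $x$ at which Lemma 4.4 gives the bound $C(y_++\Lambda_n)$ at time $t+h$. Indeed, if the stage $m$ of $t+h$ is at most $M(n)+1$, any point of a gap of order at most $n$ will do. Otherwise we enter that gap by a further distance $C\Delta_m=o(4^{-n})$.

Move to $x'$ at constant speed, or stand still until time $0$ if $t+h\ge0$. The cost is at most $C\beta^n=o(\ell_n)$. Stop if $Y$ reaches $2\ell_n$. This has probability at most
$$\exp(-c\ell_n^2/h)\le\exp(-cn\Lambda_n).$$
No penalty is met, since $S\ge L_{n-1}/2>2\ell_n+1$ from stage $n$ on. As $2\ell_n\le\ell_{n+1}$, the induction hypothesis yields
$$U_N\le e^{C\Lambda_n}+e^{C_3\Lambda_{n+1}-cn\Lambda_n}.$$
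We fix $C_3>C$ and take $n_0$ large, which closes the induction. ∎

From now on $n_0$ is fixed. Since $\rho\le\beta^{\gamma+\varepsilon}$, Proposition 4.6 and (4.5) give
$$\log U_N(t,x,y)\le C_R(1+y_+)^{\gamma+\varepsilon}\quad\text{for }|x|\le R,\text{ uniformly in }N.\tag{4.12}$$

### 4.5. Passage to the limit

**Lemma 4.7.** *A subsequence of $(U_N)$ converges locally uniformly on $]t_*,0]\times\mathbb R^2$.*

*Proof.* On any bounded set, the penalties vanish for large $N$. Pass to a subsequence along which the maximum and the minimum of $U_N$ converge on every closed box with rational corners. Fix $P=(t,x,y)$, and let $a\ge a'$ be the upper and lower half-relaxed limits at $P$. By the choice of the subsequence, there are $P_N,P_N'\to P$ with $U_N(P_N)\to a$ and $U_N(P'_N)\to a'$. We must show that $a=a'$.

If $t=0$, this follows from (4.4) and from standing still, stopped on leaving a fixed neighborhood. If $t<0$ and $x=0$, moving to the origin at unit speed and staying there gives $a\le g(y)\le a'$.

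Let $t<0$ and $x\ne0$. Given $\epsilon>0$, choose $\omega\in\,]0,1[$ so that $a'-\epsilon\le U_N\le a+\epsilon$ on the cube of radius $\omega$ about $P$, for large $N$. Write $c_h(x')=|x'-x|^ph^{1-p}$. We claim that, for each small $h$ and all large $N$,
$$U_N(t+h,x',y')\ge a-C\epsilon\quad\text{if }c_h(x')\le\omega/2\text{ and }y'\ge y+c_h(x')-|x|\sqrt h,\tag{4.13}$$
with an absolute constant $C$. Indeed, move linearly from $P_N$ to $x'$, arriving at time $t+h$, and stop on leaving the cube. With a probability $\pi$ bounded below by an absolute constant, we stay in the cube and arrive with $Y\le y'$. Hence $a-\epsilon\le(1-\pi)(a+\epsilon)+\pi U_N(t+h,x',y')$.

Choose $R>1$ with $g(y+R-1)\ge a$, and an integer $J\ge4(8R/\omega+1)$. Choose small $h_1>\dots>h_J$ with very small consecutive ratios. Take any control from $P'_N$, and set it to zero once its cost reaches $R$.

Suppose that $i<J$ and $c_{h_i}(X_{t+h_i})>\omega/2$. By Hölder's inequality, for large $N$ at least half of this displacement takes place in $[t+h_{i+1},t+h_i]$. That interval therefore costs at least $\omega/8$. Hence there is a deterministic index $i$ with $\mathbb P(c_{h_i}(X_{t+h_i})>\omega/2)\le1/4$.

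Stop at $t+h_i$, or earlier if the cost reaches $R$ or the modulus of the noise reaches $\omega/2$. Since $h_1$ is small, $X$ stays close to $x$. So, with probability at least $1/2$, the noise causes no stop and exceeds $-|x|\sqrt{h_i}/2$ at time $t+h_i$. It follows that, with probability at least $1/4$, we stop at a point where $U_N\ge a-C\epsilon$. This comes from (4.4) if the cost has reached $R$, and from Jensen's inequality and (4.13) otherwise. At every stopping point, $U_N\ge a'-\epsilon$ by monotonicity in $y$. Dynamic programming gives $a-a'\le C\epsilon$. ∎

*Proof of Theorem 4.1.* Let $\widehat U(T,\cdot)$ be the limit of $U_N(T_1-T,\cdot)$ for $T\ge T_1$, and let $\widehat U=U^\circ$ for $T\le T_1$. This function is continuous, and $\widehat U\ge U^\circ$ by (4.4). It has the required growth by (4.12). Using the same control from $y+s$ and from $y$, we obtain from (2.3)
$$\widehat U(T,x,y+s)-\widehat U(T,x,y)\ge(1-e^{-A_1s})\,g(y),\qquad s>0.\tag{4.14}$$

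The penalties vanish locally for large $N$, and $R_N\to\infty$. By the stability of viscosity solutions, $\widehat U$ solves (3.2) for $T>T_1$. It solves it for $T<T_1$ by Theorem 3.2(c). The inequalities at $T=T_1$ follow from those for $T<T_1$, on perturbing the test function by $\pm\delta/(T_1-T)$.

Finally, $\mathcal T_{n_0}$ contains points with $t>t_*$ and $y\le CL_{n_0}$. At these points $\log U^\circ\le CL_{n_0}=o(\Lambda_{n_0})$, whereas $\log\widehat U\ge\Lambda_{n_0}-\sqrt{\Lambda_{n_0}}$ by Proposition 4.3. Thus $\widehat W(T,x,r)=\log\widehat U(T,x,-r)$ has all the asserted properties. ∎

**Remark 4.8.** Both $U^\circ$ and $\widehat U$ are positive, so Widder's theorem fails for (3.2). The discrepancy need not be confined to very large losses. For $u(r)=-e^{-Ar}$, the function $e^{-Aa}\widehat U(T,x,y+a)$ is again a spurious solution for every $a\in\mathbb R$. The discrepancy can thus be placed at any prescribed level of revenues. ◇

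## 5. Numerical schemes and convergence results

Consider an explicit scheme $U_h(T+\Delta t,\cdot)=\Phi_h[U_h(T,\cdot)]$ for (3.2), whose mesh and stencil radius tend to zero with $h$. We call it *monotone* if $\Phi_h$ preserves order and commutes with the addition of constants. We call it *consistent* if, for every smooth $\varphi$, the quotient $(\Phi_h[\varphi]-\varphi)/\Delta t$ has the following two properties, locally uniformly:

- its upper limit is at most $\mathcal L^\xi\varphi$ for each $\xi$;
- it converges to $\inf_\xi\mathcal L^\xi\varphi$ where $\varphi_y>0$.

The usual upwind scheme has these properties if the controls and coefficients are truncated at slowly growing levels and $\Delta t$ satisfies a CFL condition.

**Theorem 5.1.** *Let the scheme be monotone and consistent.*

*(a) Let $U_h>0$ solve it on sets that exhaust $]0,T_0[\times\mathbb R^d\times\mathbb R$, and let $W_h(T,x,r)=\log U_h(T,x,-r)$ be locally uniformly bounded. Suppose that the upper and lower half-relaxed limits of $W_h$ satisfy the initial and growth conditions of Theorem 3.2(a) and (b), respectively. Then $W_h\to W^\circ$ locally uniformly.*

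*(b) Under the assumptions of Theorem 4.1, assertion (a) fails if $\gamma$ is replaced by $\gamma+\varepsilon$. More precisely, there are exhausting bounded boxes and artificial boundary values, exact for $T\le T_1$, for which $W_h-\widehat W\to0$ uniformly.*

*Proof.* (a) By the argument of Barles and Souganidis (1991), the half-relaxed limits are a subsolution and a supersolution. Theorem 3.2 shows that both equal $W^\circ$.

(b) Fix a compact box $D$ in the domain, and set $U_h=\widehat U$ outside $D$. Inside $D$, apply the scheme and truncate each new value to $[\widehat U-1,\widehat U+1]$. The upper half-relaxed limit is a subsolution wherever it exceeds $\widehat U$. The lower one is a supersolution wherever it lies below $\widehat U$. Both equal $\widehat U$ outside $D$.

Perturb by a small multiple of $T$, and use the doubling argument of Theorem 3.2(b) in a neighborhood of $D$. The common derivative $P_y$ is positive by (4.14). Hence both limits equal $\widehat U$, and $U_h\to\widehat U$ uniformly. In particular, the truncation is inactive for small $h$, and the logarithms also converge uniformly. It remains to let $D$ exhaust the domain slowly enough as $h\to0$. ∎

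**Remark 5.2.** Let $\tilde u$ be the singular profile of Lazgham (2016). The functions $W^\circ-\tilde u$ and $\widehat W-\tilde u$ are distinct continuous solutions of the translated equation of that paper, and they coincide near $T=0$. The convergence theorem stated there (Theorem 4.4) therefore needs a growth hypothesis in addition to local stability. The comparison principle between exponential value functions is not contradicted, since $\widehat W$ violates its upper bound. ◇
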